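# Combinatorial Preconditioners with Global Guarantees: Planar Graphs and a Barrier in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Forest preconditioners for total variation problems are designed by minimizing a condition number that ignores the nonsmooth part of the energy. We study their global iteration complexity. Every weighted planar graph on $n$ vertices has a forest preconditioner with which the primal-dual algorithm reaches error $\varepsilon$ per vertex in $O(\varepsilon^{-6}\log^6(n/\varepsilon))$ iterations. The preconditioner is computed in polynomial time without seeing the data, and the bound does not depend on the weights. On regular grids, the usual chains need only $O(1/\varepsilon)$ iterations. In contrast, on a uniformly weighted subgraph of the periodic three-dimensional grid, every forest preconditioner needs polynomially many iterations, although one of them has condition number at most $2$.

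## 1 Introduction

Denoising, segmentation and learning on graphs lead to the problem

$$\min_{u\in[0,1]^V} J(u):=G(u)+\mathrm{TV}(u),\qquad \mathrm{TV}(u)=\sum_{e\in E}\omega_e|(\nabla u)_e|. \tag{1}$$

Here $\mathcal G=(V,E,\omega)$ is a connected simple graph with $n$ vertices and positive weights, and $(\nabla u)_{(i,j)}=u_i-u_j$. The data term $G$ is convex and normalized to be $1$-Lipschitz for the $\ell^1$ norm on $[0,1]^V$. Examples are graph cuts with unary costs in $[-1,1]$ and the ROF model $G(u)=\frac12\|u-f\|^2$ with $f\in[0,1]^V$.

A standard solver is the primal-dual hybrid gradient (PDHG) algorithm [1]. With diagonal preconditioners and separable $G$, it moves information across one edge per iteration. On a square grid with large weights, where the ROF solution is the mean of $f$, it therefore needs $\Omega(\sqrt n)$ iterations. Möllenhoff, Ye, Wu and Cremers [2] proposed to split $\mathcal G$ into forests and solve the dual update exactly on each tree [3], extending the chain splittings used on grids [4]. They proved bounds on the resulting condition number and observed large speedups.

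That condition number describes the iteration only when no dual constraint is active. Ye et al. [5] obtained a local rate after identification of the active set, and noted that it gives no global guarantee. The global linear rates for decomposable submodular functions deteriorate polynomially with $n$ [6]. Jacobs et al. [7] obtained a size-independent $O(\varepsilon^{-3/2})$ bound on uniform grids by inverting the Laplacian in each step. Flow algorithms of a different kind run in almost-linear time [8, 9], and we do not improve their running times. Our question is whether splitting into trees removes the polynomial dependence on $n$ from a proximal algorithm.

We show that it does on **all weighted planar graphs**, provided an edge may share its weight among several trees (Theorem 9). In three dimensions it can fail for **every** choice of trees and diagonal scalings (Theorem 11).

The planar result rests on a routing theorem: one packing of trees, of near-linear total weight, realizes every bounded feasible demand with congestion $1+\varepsilon$. Low-step flow emulators [10] pursue a related goal on general graphs, with much larger congestion. Planar cut sparsifiers [11] achieve quality $1+\varepsilon$, but they are new graphs and need not fit into the original capacities. Like [11], we proceed from terminals on one face to the general case.

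## 2 Preconditioner and Global Error

For a flow $p$ we write $\operatorname{div}p=\nabla^\top p$. Functions on subgraphs are extended by zero, and $\mu(A)=\sum_{v\in A}\mu(v)$.

**Definition 1.** A *forest preconditioner* consists of subtrees $(V_l,E_l)$ of $\mathcal G$, positive weights $\omega_l$ on $E_l$ with $\sum_l\omega_l=\omega$, positive masses $\mu_l$ on $V_l$, and a positive diagonal matrix $S$. The dual variable $p=(p_l)$ has one flow per tree. We set

$$Ku=(\nabla u|_{E_l})_l,\qquad \mathcal P=\{p:|p_l|\le\omega_l\},\qquad \|p\|_T^2=\sum_l\sum_{v\in V_l}\frac{(\operatorname{div}p_l)_v^2}{\mu_l(v)},$$

and require the step size condition

$$K^\top T^{-1}K=\sum_l\Big(\operatorname{diag}\mu_l-\frac{\mu_l\mu_l^\top}{\mu_l(V_l)}\Big)\preceq S. \tag{2}$$

The choice $S=\operatorname{diag}\sum_l\mu_l$ always satisfies (2). The preconditioners of [2] have edge-disjoint trees, equal masses and scalar $S$. Diagonal preconditioners use single edges as trees.

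Starting from $(u^0,p^0)=0$, PDHG iterates

$$\begin{aligned}
u^{k+1}&=\arg\min_{u\in[0,1]^V}\ G(u)+\langle Ku,p^k\rangle+\tfrac12\|u-u^k\|_S^2,\\
p^{k+1}&=\arg\min_{p\in\mathcal P}\ -\langle K(2u^{k+1}-u^k),p\rangle+\tfrac12\|p-p^k\|_T^2 .
\end{aligned}\tag{3}$$

The second line reduces to one weighted ROF problem per tree, solvable in time $O(|V_l|\log|V_l|)$ [3].

Let $\mathcal L(u,p)=G(u)+\langle Ku,p\rangle$. Iteration (3) is a proximal point method for $z=(u,p)$ in the seminorm $\|z\|_M^2=\|u\|_S^2-2\langle Ku,p\rangle+\|p\|_T^2$. We use two standard consequences [1, 12]. First, $\|z^{k+1}-z^k\|_M$ is nonincreasing. Second, the averages of the iterates $1,\dots,k$ satisfy

$$\mathcal L(\bar u^k,p)-\mathcal L(u,\bar p^k)\le\frac{\|u\|_S^2+\|p\|_T^2}{k}\qquad(u\in[0,1]^V,\ p\in\mathcal P). \tag{4}$$

With the dual objective $D(p)=\min_{u\in[0,1]^V}\mathcal L(u,p)$, we measure accuracy by

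$$\operatorname{err}(u,p)=\frac1n\Big(\min_{w\in[0,1]^V}\{J(w)+\|u-w\|_1\}-D(p)\Big).$$

This is the primal-dual gap per vertex, up to an $\ell^1$ perturbation of $u$. If $\operatorname{err}(u,p)\le\varepsilon$, then $D(p)\ge\min J-\varepsilon n$. For the ROF model, strong convexity also gives $\|u-u^*\|^2\le4\varepsilon n$.

Call a demand $y\in\mathbb R^V$ *feasible* if it is the divergence of a flow bounded by $\omega$. As in [7], we compare the iterates with approximate solutions of small norm.

**Proposition 2.** Suppose that for every feasible $y$ with $\|y\|_\infty\le2$ there is $p\in\mathcal P$ with $K^\top p=(1-\delta)y$ and $\|p\|_T^2\le B$. Then, for every data term,

$$\operatorname{err}(\bar u^k,\bar p^k)\le2\delta+\frac{\operatorname{tr}S+B}{kn}.$$

*Proof.* Choose such a $y$ maximizing $\langle\bar u^k,y\rangle$. By linear programming duality, the maximum equals $\min_w\{\mathrm{TV}(w)+2\|\bar u^k-w\|_1\}$. By clipping, some minimizer $w$ lies in $[0,1]^V$. The corresponding $p$ and the Lipschitz property of $G$ give

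$$\mathcal L(\bar u^k,p)\ge J(w)+\|\bar u^k-w\|_1-2\delta n.$$

Apply (4) with $u$ attaining $D(\bar p^k)$. ∎

## 3 Combinatorial Preconditioners

Proposition 2 asks us to realize each demand while transferring little flow between trees. We first do this for the chain preconditioner of [2], and then for planar graphs.

### 3.1 Chains on Regular Grids

**Theorem 3.** Let $\mathcal G$ be a Cartesian product of $d$ weighted paths. Take the axis-parallel chains with masses $2/\sqrt d$, and $S=2\sqrt d\,I$. Then $\operatorname{err}(\bar u^k,\bar p^k)\le4\sqrt d/k$.

*Proof.* We use a discrete form of the acute angle condition for monotone operators [13]. Let $y$ be feasible and $r\ge2$. Minimize $\sum_e\omega_e|p_e/\omega_e|^r$ subject to $\operatorname{div}p=y$. The minimizer has the form $p_e=\omega_e\psi((\nabla w)_e)$ for a multiplier $w$ and an increasing function $\psi$.

Let $p_i$ and $\nabla_i$ denote the parts in direction $i$. For $i\ne j$, the product structure gives

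$$\langle\operatorname{div}p_i,\operatorname{div}p_j\rangle=\langle\nabla_jp_i,\nabla_ip_j\rangle,$$

a sum over unit squares. Opposite sides of a square have equal weights, so both factors have the sign of the mixed difference of $w$ on that square. The sum is thus nonnegative, and $\sum_i\|\operatorname{div}p_i\|^2\le\|y\|^2$.

Since $y$ is feasible, $\omega_e|p_e/\omega_e|^r\le\omega(E)$. Any limit point as $r\to\infty$ therefore satisfies $|p|\le\omega$. Proposition 2 applies with $\delta=0$ and $B=2\sqrt d\,n$. ∎

### 3.2 Nets and Terminals on One or Two Faces

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and put $\Lambda=\log(n/\varepsilon)$. All auxiliary graphs and terminal weights will have size polynomial in $n/\varepsilon$, so their logarithms are $O(\Lambda)$.

**Definition 4.** A *net* is a connected subgraph with nonnegative *ports* $\mu(v)$ at its vertices. Its *weight* is half the sum of its ports. A family of nets *carries* $y$ if $y=\sum_ly_l$, where $|y_l|\le\mu_l$ and each $y_l$ has sum zero. The *cost* of the family is its total weight. The *load* of an edge is the total weight of the nets containing it.

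On any spanning tree of a net, the flow with divergence $y_l$ is bounded by the weight of the net. A path with ports $c$ at its ends has weight $c$ and carries the divergence of any constant flow of size at most $c$ along it. Identifying vertices, and adding their ports, maps nets to nets.

In Sections 3.2–3.4, $H$ is a plane multigraph with unit capacities. A family of nets *serves* a set of demands if it carries each of them, all loads are at most $1+O(\varepsilon)$, and each edge lies in $O(1)$ nets. By scaling the ports, statements about flows bounded by $1$ also apply to flows bounded by $1+O(\varepsilon)$.

Given nonnegative integers $m(v)$ with sum $\bar m$, an *$m$-demand* is a vector $y=\operatorname{div}p$ with $|p|\le1$ and $|y|\le m$. Vertices with $m(v)>0$ are *terminals*. We use two classical results.

- **Okamura–Seymour [14].** Let pairs of vertices on the outer face of a plane graph be given. Suppose that all degrees are even after adding one edge per pair, and that every cut has at least as many edges as it separates pairs. Then the pairs can be joined by edge-disjoint paths, in polynomial time.
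- **Guibas–Sharir–Sifrony [15].** A face in an arrangement of $j$ Jordan arcs that cross pairwise at most once has $O(j\alpha(j))$ vertices, where $\alpha$ is the inverse Ackermann function.

**Lemma 5.** If the terminals of each component of $H$ lie on one face of that component, the $m$-demands can be served at cost $O(\varepsilon^{-2}\Lambda^3\bar m)$.

*Proof.* Assume that $H$ is connected and $\bar m\ge2$. Double every edge and attach $2m(v)$ leaves to each $v$. Draw the result in a disc, with the leaves $1,\dots,2\bar m$ in order on its boundary. *Gap* $i$ is the face between leaves $i$ and $i+1$. Let $d$ be the dual distance within the disc.

*Step 1: taut curves.* This step is a form of Lins' theorem [16]. For $i\ne j$ put

$$2n_{ij}=d(i-1,j-1)+d(i,j)-d(i-1,j)-d(i,j-1).$$

The first two shortest paths intersect, so $n_{ij}\ge0$. All non-leaf degrees are even, so the dual is bipartite and $n_{ij}$ is an integer. Telescoping gives

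$$\sum_{i\in(a,b],\ j\notin(a,b]}n_{ij}=d(a,b). \tag{5}$$

In particular $\sum_jn_{ij}=1$, so these numbers define a perfect matching of the leaves. A minimal cut that separates leaves splits them into two intervals and contains a dual path between the corresponding gaps. Thus (5) implies the cut condition, and the matched leaves are joined by edge-disjoint paths.

Draw these paths as curves in general position that cross only near vertices. Deleting a loop, or exchanging the parts of two curves between two common crossings, reduces the number of crossings. Both operations preserve the matching and edge-disjointness. We may therefore assume that the $\bar m$ curves are simple and cross pairwise at most once.

Each cell has a sign vector in $\{0,1\}^{\bar m}$ recording its side of every curve. The sign vector determines the cell: when the curves are inserted one at a time, each meets a given sign class in at most one arc. Identify every gap with the sign vector of its boundary arc. By (5), $\|a-b\|_1=d(a,b)$.

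*Step 2: a smooth stream function.* Let $y=\operatorname{div}p$ be an $m$-demand. Put $p$ on both copies of each edge, and send $y(v)/m(v)$ into $v$ from each of its leaves. This flow is conserved inside the disc, so it is the dual gradient of a $1$-Lipschitz function $\phi$ on the faces. We extend the values $\phi_a$ at the gaps to the cube $[0,1]^{\bar m}$.

On the cube, $r_a(x)=\|x-a\|_1$ is affine, with partial derivatives $\sigma_{a,i}=\pm1$. Let $r=\min_ar_a$ and $q=\lceil\varepsilon^{-1}\log_2(8\bar m^2)\rceil$. Where $r>0$, define $\Phi(x)$ as the unique solution of

$$\sum_a\xi_a^q=2\bar m,\qquad \xi_a=\frac{(\Phi(x)-\phi_a)_+}{r_a(x)}.$$

There are $2\bar m$ gaps, so $1\le\max_a\xi_a\le1+\varepsilon$. Together with $|\phi_a-\phi_b|\le\|a-b\|_1$, this gives $-r_a\le\Phi-\phi_a\le(1+\varepsilon)r_a$. Hence $\Phi$ extends continuously with $\Phi(a)=\phi_a$. Implicit differentiation yields

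$$\partial_i\Phi=\frac1Z\sum_a\frac{\sigma_{a,i}\xi_a^q}{r_a},\qquad Z=\sum_a\frac{\xi_a^{q-1}}{r_a}\ge\frac1{\bar m}.$$

Thus $|\partial_i\Phi|\le1+\varepsilon$ and $|\partial_j\xi_a|\le4/r_a$. The partial derivatives of both sums are consequently $O(q)\sum_a\xi_a^{q-2}/r_a^2$.

Suppose $r\ge1$. In this last sum, the terms with $\xi_a\ge\frac12$ contribute at most $2Z/r$. The others contribute at most $2\bar m\,2^{2-q}/r\le Z/r$. Therefore

$$|\partial_i\partial_j\Phi|=O(q/r)\quad\text{where } r\ge1. \tag{6}$$

On each segment of a curve between crossings, send the difference of $\Phi$ between the two adjacent cells. This flow is bounded by $1+\varepsilon$, is conserved at each crossing, and has the original values at the leaves.

At a crossing $c$, the flow along either curve changes by a mixed second difference of $\Phi$. Let $r_c$ be the least number of other curves separating $c$ from a gap. By (6), or trivially if $r_c=0$, the change is at most $\nu_c:=Cq/(1+r_c)$ for an absolute constant $C$. This bound is independent of $y$.

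*Step 3: counting.* Following Clarkson and Shor [17], keep each curve independently with probability $\rho$. With probability at least $\rho^2(1-\rho)^{r_c}$, the crossing $c$ is a vertex of the outer face of the sample. By [15],

$$\sum_c(1-\rho)^{r_c}=O\big(\min\{\bar m^2,\ \bar m\alpha(\bar m)/\rho\}\big).$$

Integration over $\rho\in[0,1]$ gives $\sum_c1/(1+r_c)=O(\Lambda^2\bar m)$. Hence $\sum_c\nu_c=O(\varepsilon^{-1}\Lambda^3\bar m)$.

Cut the curves greedily at crossings so that the $\nu_c$ interior to each piece sum to at most $\varepsilon$. There are $O(\varepsilon^{-2}\Lambda^3\bar m)$ pieces. Make each a net with ports $1+\varepsilon$ at its ends and $\nu_c$ at its interior crossings, so that its weight is at most $1+2\varepsilon$. After contracting the leaf edges, these nets carry $2y$. Finally, halve all ports and identify the doubled edges. ∎

**Lemma 6.** If the terminals of each component of $H$ lie on two faces of that component, the $m$-demands can be served at cost $O(\varepsilon^{-3}\Lambda^3\bar m)$.

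*Proof.* Assume that $H$ is connected and that both faces are needed. Place new vertices $s,t$ in them, and join each terminal $v$ to one of these by $m(v)$ edges. Every $m$-demand then comes from an $s$–$t$ flow $p$ with $|p|\le1$.

It suffices to find a *slit*: a curve from $s$ to $t$ that avoids other vertices and crosses $O(\bar m/\varepsilon)$ edges. Indeed, make the crossed edges of $H$ single-edge nets, delete them, and add their endpoints as terminals. After deleting $s$ and $t$, Lemma 5 applies.

Let $d_s,d_t$ be the dual distances to the faces at $s,t$, and let $r=\bar m/\varepsilon$. If some face has $d_s+d_t\le2r+1$, a slit exists. Otherwise we first modify the graph. Call an edge *near $s$* if one of its faces has $d_s<r$, and similarly for $t$. No edge is near both. Call the other edges *far*.

Fix an integral acyclic maximum $s$–$t$ flow $g$. Write $p=cg+\nabla^\perp\phi$, where $\nabla^\perp$ is the dual gradient, $|c|\le1$, and $\phi$ is $2$-Lipschitz. Choose a face $o_s$ at $s$ and set

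$$\rho_s=(\bar m-\varepsilon d_s)_+,\qquad \phi_s=\operatorname{median}\big(-\rho_s,\ \phi-\phi(o_s),\ \rho_s\big).$$

Define $\phi_t$ likewise, and let $p'=cg+\nabla^\perp(\phi_s+\phi_t)$. An increment of a median lies between the smallest and largest increments of its arguments, so $|p'|\le1+\varepsilon$. All faces at $s$ are within distance $\bar m/2$ of $o_s$, so $p'=p$ on the edges at $s$, and likewise at $t$. On far edges, $p'=cg$.

Delete the far edges with $g=0$. At every vertex having only far edges, pair incoming with outgoing edges of $g$ without crossings, and split the vertex into these pairs. The new plane graph does not depend on $p$, and $p'$ is an $s$–$t$ flow in it.

This graph has a slit. By following $g$, we find a path with inner vertices of degree two, from a vertex with an edge near $s$ to a vertex with an edge near $t$. If some vertex has edges of both kinds, take that vertex alone. Run a curve beside the path. Since $g$ is acyclic, each vertex has at most $2\bar m$ far edges. Turning around the end vertices, the curve thus reaches a face with $d_s\le r$ and a face with $d_t\le r$ after $O(\bar m)$ crossings. It continues to $s$ and $t$ with at most $2r$ more. Serve the demands in the new graph and identify the split vertices again. ∎

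### 3.3 Separating Distant Terminals

With many terminal faces, connecting them all by slits is too expensive. We instead give distant groups of terminals disjoint sets of edges. The construction adapts the moat-growing idea used in planar Steiner forest approximation [18].

**Lemma 7.** Let $H$ be connected, with vertices $s,t$, possibly equal. Let $X$ be a set of *marked* edges containing all edges at $s$ and $t$. Let $p$ range over the flows with $|p|\le1$ that are conserved outside $\{s,t\}$. Then the demands $\operatorname{div}(p|_{E(H)\setminus X})$ can be served in $H-X$ at cost $O(\varepsilon^{-4}\Lambda^5|X|)$.

*Proof.* Identify edges with their duals. Walks and distances below refer to the dual graph, whose cycles are the minimal cuts of $H$. Write $p(W)$ for the signed sum of $p$ along a walk $W$. A connected dual edge set is *essential* if it contains a cycle separating $s$ from $t$. A closed walk with $p(W)\ne0$ is essential. Set $b=1+\lfloor\log_2|X|\rfloor$ and $\beta=8+16b/\varepsilon$.

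*Step 1: clusters.* The *top cluster* initially consists of the edges at $s,t$ if $s\ne t$, and is empty otherwise. Every other marked edge forms an *ordinary cluster*. Each cluster has a *support*, initially the cluster itself. Apply the following rules to ordinary clusters $C$ for as long as possible.

1. If $C$ is within distance $\beta|C|$ of the top cluster, or of another ordinary cluster at least as large, merge the two and join their supports by a shortest path.
2. If an essential closed walk of length at most $\beta|C|$ touches $C$, merge $C$ into the top cluster and add the walk to the union of their supports.

Charge the added edges to $C$. A marked edge is charged at most $\beta$ at most $b$ times, so the supports have total size $O(\varepsilon^{-1}\Lambda^2|X|)$.

Order the ordinary clusters $X_1,\dots,X_{I-1}$ by nondecreasing size $x_i=|X_i|$, and let $X_I$ be the top cluster. Their supports $Y_i$ are connected for $i<I$, and every component of $Y_I$ is essential.

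*Step 2: assigning edges.* Grow a spanning subgraph $R$ of the dual, initially without edges. In phase $i<I$, first add the edges of $X_i$ one by one. Then, for each $e\in X_i$ in turn, add all new edges touching the current component of $R$ that contains $e$. Each of these $2x_i$ additions is a *layer*. All edges of a layer touch one component of the preceding $R$.

Let $F_i$ be the set of edges added in phase $i$, let $F_I$ contain all remaining edges, and put $R_i=F_1\cup\dots\cup F_i$. Write $|W|_i$ for the number of steps of a walk $W$ outside $R_{i-1}$. We claim that, for $i\le I$:

- **(a)** If $W$ starts at a vertex of $X_i$, its ends are at distance at most $(1+\varepsilon)|W|_i$.
- **(b)** If $W$ starts at a vertex of $X_i$ or is closed, then $|p(W)|\le(1+\varepsilon)|W|_i$.

We use induction on $i$. For $j<i$, every vertex of $F_j$ can be reached from $X_j$ with at most $x_j$ steps outside $R_{j-1}$, since each growth layer adds at most one such step. By (a) for $j$, it lies within distance $2x_j$ of $X_j$. As rule 1 no longer applies, $F_j$ contains no edge of a later cluster.

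Process the layers of $R_{i-1}$ in reverse order, maintaining a collection of walks that starts as $\{W\}$. Let $C$ be the preceding component touched by the current layer. Rebase each closed walk that visits $C$ so that it starts there. In every walk, replace each segment between consecutive visits to $C$ by a path in $C$. Close the removed segment with the reverse of that path, and add it to the collection.

This operation preserves the sums of $p(\cdot)$ and of $|\cdot|_i$, as well as the ends of the open walk, if there is one. Every resulting walk has at most two steps in the current layer, and only edges of earlier layers have been added. At the end, every walk has at most $4x_j$ steps in $F_j$ for each $j<i$.

Consider a final walk $W'$ of length $\ell$ that starts at $X_i$ or is closed and essential. Fix an integer $a\ge0$. For every $j<i$ such that $2^a\le x_j<2^{a+1}$ and $W'$ uses $F_j$, choose a vertex of $F_j$ on $W'$. By rule 1, these vertices are more than $(\beta-8)2^a$ away from each other and from $X_i$. By rule 2, an essential closed walk through any of them is longer than $(\beta-8)2^a$. So there are at most $\ell/((\beta-8)2^a)$ such indices $j$.

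Summing over the $b$ values of $a$, at most $8b\ell/(\beta-8)=\varepsilon\ell/2$ steps of $W'$ lie in $R_{i-1}$. Thus

$$|p(W')|\le\ell\le(1+\varepsilon)|W'|_i .$$

The other closed walks have $p(W')=0$. This proves (a) and (b), and shows that $F_i\cap X=X_i$ for all $i$.

*Step 3: splitting the demand.* Put $y_i=-\operatorname{div}(p|_{X_i})$ for $i<I$, and $y_I=\operatorname{div}(p|_{E(H)\setminus X_I})$. These sum to the required demand. We show that $y_i$ is the divergence of a flow on $F_i\setminus X_i$ bounded by $1+\varepsilon$. By max-flow min-cut, it suffices to bound its flux across each dual cycle $\gamma$ by $(1+\varepsilon)|\gamma\cap(F_i\setminus X_i)|$.

Suppose first that $\gamma\subseteq R_i$. If $i<I$, then $p(\gamma)=0$ by (b) for $i+1$. For every $i\le I$, the flux is therefore $p(\gamma\setminus X_i)$. Apply (b) to the paths forming $\gamma\setminus X_i$, or to $\gamma$ itself if it avoids $X_i$.

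Otherwise $i<I$, and the flux is at most $|\gamma\cap X_i|$. For each $e\in\gamma\cap X_i$, the layer grown around $e$ contains an edge of $\gamma$, namely the first one after $e$ that was not yet in $R$. These edges are distinct and lie in $F_i\setminus X_i$, as required.

Make the unmarked edges of $F_i\cap Y_i$ single-edge nets. The remaining flow lies in $F_i\setminus Y_i$, and its divergence is bounded by $(1+\varepsilon)\deg_{Y_i}$.

Consider a primal component of $F_i\setminus Y_i$. Each dual component of $Y_i$ lies in one of its faces. For $i<I$, the terminals therefore lie on one face. For $i=I$, each such face contains a cycle separating $s$ from $t$, together with one whole side of that cycle. It thus contains $s$ or $t$, so there are at most two such faces. Lemma 6, applied to the edge-disjoint graphs $F_i\setminus Y_i$, finishes the proof. ∎

### 3.4 Arbitrary Terminals

It remains to reduce general demands to flows between two vertices. We cut along sparse sets, as in the skeleton of [19], and send the remaining demand along fixed paths with small congestion. Write $\delta A$ for the set of edges leaving a vertex set $A$.

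**Lemma 8.** In every plane multigraph $H$, the $m$-demands can be served at cost $O(\varepsilon^{-5}\Lambda^6\bar m)$.

*Proof.* Assume that $H$ is connected and $\bar m\ge1$, and attach a new leaf with $m=0$. A *region* is a connected vertex set $U$ whose complement has one or two components, called its *poles*. Its *rim* $Q$ consists of the vertices of $U$ adjacent to a pole. The original vertex set is a region. Call a set $A$ *sparse* if $\varepsilon|\delta A|\le m(A)$.

*Step 1: pockets.* For a region $U$, we find a set $A\subseteq U\setminus Q$, with components $A_a$ called *pockets* and with *core* $P=U\setminus A$, such that:

1. Every pocket is sparse, and every component of its complement contains a pole of $U$. In particular, it is a region.
2. There are edge-disjoint paths in $H[U]$ ending in $Q$, with $m(v)/\varepsilon$ paths starting at each $v\in P$, and a further $m(A_a)/\varepsilon$ paths starting at neighbors of each $A_a$. Paths of length zero are allowed.

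Start from $A=\emptyset$ and enlarge $A$, keeping its components sparse. If a component of $H-A_a$ contains no pole, it avoids $Q$, and adding it to $A_a$ preserves sparsity.

Now suppose that property 2 fails. Let $A_a^+$ consist of $A_a$ and its neighbors. Allowing the paths of $A_a$ to start anywhere in $A_a^+$ makes no difference, since they must leave $A_a$. Max-flow min-cut then gives $B\subseteq U\setminus Q$ with

$$\varepsilon|\delta B|<m(B\cap P)+\sum_{a:\,A_a^+\subseteq B}m(A_a).$$

Both sides are additive over components of $B$, so we may take $B$ connected. It meets $P$, because the right side is positive. Let $B'$ be the component of $A\cup B$ containing $B$. Every edge of $\delta B'$ belongs to $\delta B$ or to some $\delta A_a$ with $A_a\subseteq B'$ and $A_a^+\not\subseteq B$. Hence $B'$ is sparse, and we replace $A$ by $A\cup B$. Each step strictly enlarges $A$, so the process ends.

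*Step 2: serving a core.* Let $y=\operatorname{div}p$ be an $m$-demand. Spread each $y(v)$, $v\in P$, and each $y(A_a)$ evenly over its paths. This gives a flow $g$ with $|g|\le\varepsilon$.

Contract every pole and every pocket, and delete loops. Extend each path forward to a pole, and backward to its pocket if it has one, using new edges parallel to existing ones. Set $p=0$ on the new edges. The graph remains planar, and $p-g$ is conserved outside the poles and bounded by $1+\varepsilon$.

Mark all edges outside $H[P]$. There are at most $|\delta P|+2m(U)/\varepsilon$ of them. Lemma 7 serves the divergence of the restriction of $p-g$ to $H[P]$. For the restriction of $g$, use the maximal subpaths in $P$ of the fixed paths as nets of weight $\varepsilon$. Altogether, the divergence of $p|_{H[P]}$ is served within $H[P]$ at cost

$$O\big(\varepsilon^{-4}\Lambda^5(|\delta P|+m(U)/\varepsilon)\big). \tag{7}$$

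*Step 3: recursion.* Given a region $U$, put $U'=U$. While $U'$ has a pocket $A_a$ with $m(A_a)>m(U)/2$ and as many poles as $U$, replace $U'$ by that pocket. Serve the core of the final $U'$. Then recurse on its pockets and on the components of $U\setminus U'$.

These components are regions. Indeed, such a component $C$ lies in a pole of $U'$, which contains exactly one pole $O$ of $U$. Every vertex outside $C$ is connected in $H-C$ to $U'$ or to $O$.

Every child $C$ of $U$ has $m(C)\le m(U)/2$ or has fewer poles than $U$. A region with $m(U)=0$ has no children. The recursion thus has depth $O(\Lambda)$, and the regions at each depth are disjoint. Processing $U$ cuts at most $2m(U)/\varepsilon$ new edges, by sparsity.

The served cores therefore partition the original vertices, with $O(\Lambda\bar m/\varepsilon)$ edges between them. Make these edges single-edge nets and sum (7). Loads do not accumulate, since different cores share no edges. ∎

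### 3.5 Forests on Weighted Planar Graphs

**Theorem 9.** For every weighted planar graph $\mathcal G$ and $0<\varepsilon\le1/2$, one can compute in time polynomial in $n/\varepsilon$ a forest preconditioner such that, for every data term,

$$\operatorname{err}(\bar u^k,\bar p^k)\le\varepsilon\qquad\text{for all }k\ge C\varepsilon^{-6}\log^6(n/\varepsilon).$$

Here $C$ is an absolute constant. Each edge lies in $O(\chi/\varepsilon)$ trees, where $\chi=\min\{n,\omega_{\max}/\omega_{\min}\}$. Thus a dual update takes time $O(\chi\varepsilon^{-1}n\log n)$.

*Proof.* A feasible demand with $\|y\|_\infty\le2$ has total supply at most $n$. It is therefore realized by an acyclic flow bounded by $\omega'=\min\{\omega,n\}$. Put $\eta=\varepsilon\max\{1,\omega'_{\min}\}$.

Make every edge with $\omega_e<1$ a net of weight $\omega_e$, at total cost at most $3n$. Replace every other edge by $\lceil\omega'_e/\eta\rceil=O(\chi/\varepsilon)$ parallel edges of capacity $\eta$. Their total capacity is at most $(1+\varepsilon)\omega_e$.

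If $\eta\le1$, the remaining demand, in units of $\eta$, is an $m$-demand for $m(v)=\lceil(2+\deg_{\mathcal G}v)/\eta\rceil$.

If $\eta>1$, no edge was removed. Divide the vertices, in depth-first order of a spanning tree, into consecutive groups of size $\lceil\eta\rceil$, the last possibly smaller. The segment of the depth-first tour spanning a group forms a net that gathers its demand at one representative. It needs port $2$ at each member and a further $2\lceil\eta\rceil$ at the representative. These nets have cost $O(n)$ and load at most $8\eta\le8\varepsilon\omega'_e$. In units of $\eta$, and up to a factor $1+8\varepsilon$, the gathered demand is an $m$-demand with $m=4$ at the representatives.

In both cases $\eta\bar m=O(n)$. Lemma 8 gives nets in $\mathcal G$ that carry every such $y$, with loads at most $(1+C_1\varepsilon)\omega$ for a constant $C_1$, and with cost $O(\varepsilon^{-5}\Lambda^6n)$.

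Divide all ports by $1+C_1\varepsilon$ and discard nets without edges. Replace each net by a spanning tree whose edges have the weight of the net. Put any unused edge weight into single-edge trees. Take the ports as masses, increased slightly to make them positive, and set $S=\operatorname{diag}\sum_l\mu_l$.

Now $y/(1+C_1\varepsilon)=K^\top p$ for some $p\in\mathcal P$ with $|\operatorname{div}p_l|\le\mu_l$. Hence $\|p\|_T^2\le\operatorname{tr}S=O(\varepsilon^{-5}\Lambda^6n)$. Proposition 2 gives the bound after rescaling $\varepsilon$ by a constant.

The construction uses polynomially many maximum flow computations, breadth-first searches, uncrossings and calls to [14], all on graphs of size polynomial in $n/\varepsilon$. None of them involves $G$. ∎

## 4 A Barrier in Three Dimensions

Let $N$ be a multiple of $400$, $V=(\mathbb Z/N)^3$ and $n=N^3$. Let $\pi(x)\in\{0,1\}$ be the parity of $x_1+x_2+x_3$. Join every even vertex $x$ to $x+e_1$, $x+e_2$, $x+e_3$ and $x-e_3$, with weight $\lambda=N/3200$. The result $\mathcal D_N$ is a diamond lattice, a $4$-regular subgraph of the periodic grid. Greedy nested forests use at most four forests on it, so their condition number is at most $2$ [2, Theorem 3].

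Define three heights with values in $\mathbb Z/N$:

$$h_1=2x_1+2x_2-\pi(x),\qquad h_2=x_1-x_2+x_3,\qquad h_3=x_1-x_2-x_3.$$

Every level of each height contains $N^2$ vertices. Let $\tau_{v,e}$ be the increment of $(h_1,h_2,h_3)$ when leaving $v$ along $e$. At an even vertex, the four increments are

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$

At an odd vertex they are the negatives of these. Distinct increments at a vertex have inner product $-1$. The next lemma shows that a tree cannot carry saturated flows in all three height directions without exchanging much flow with other trees.

**Lemma 10.** For a rooted subtree with weights $\omega_l$, put $b_l(v)=\sum_{e\ni v}\omega_l(e)\tau_{v,e}$. Then

$$\sum_{v\text{ not the root}}\|b_l(v)\|_1\ge2\,\omega_l(E_l).$$

*Proof.* Let $e_v$ be the edge from $v$ to its parent. Then

$$\|b_l(v)\|_1\ge\langle\tau_{v,e_v},b_l(v)\rangle=4\omega_l(e_v)-\sum_{e\ni v}\omega_l(e).$$

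Sum over $v$. Each edge is a parent edge once and is subtracted at most twice. ∎

**Theorem 11.** There is an absolute constant $c>0$ with the following property. For every forest preconditioner on $\mathcal D_N$, there is an ROF instance with $f\in[0,1]^V$ on which no convex combination of the first $k$ iterates of (3) has error at most $10^{-5}$, unless $k\ge c\,n^{1/6}$. If $S$ is a multiple of the identity, then $k\ge c\,n^{1/3}$ is necessary.

*Proof.* Root each tree at a vertex of largest mass. A primed sum runs over pairs $(l,v)$ in which $v$ is a non-root vertex of tree $l$. Such a vertex has at most half the mass of its tree, so the diagonal of (2) gives

$$\sum\nolimits_l'\mu_l(v)\le2S_{vv}. \tag{8}$$

The total edge weight is $2\lambda n$. By Lemma 10, some coordinate $j$ satisfies $\sum'_{l,v}|b_l(v)_j|\ge\frac43\lambda n$. Each vertex contributes at most $4\lambda$ to this sum.

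*The instance.* Define

$$\theta_i=\min\{1,\ 400i/N,\ 400(N/2-i)/N\}\quad(0\le i\le N/2),\qquad\theta_{i+N/2}=-\theta_i.$$

Orient each edge $e$ from level $i+1$ of $h_j$ to level $i$, and put $\theta_e=\theta_i$. Let $u^*$ be constant on levels and equal to $\frac14$ on level $0$. From level $i$ to level $i+1$, let it change by $\theta_i/(2N)$ if $|\theta_i|=1$, and by zero otherwise.

Then $\frac14\le u^*\le\frac12$ and $|\operatorname{div}(\lambda\theta)|\le\frac14$. Thus $f=u^*+\operatorname{div}(\lambda\theta)$ lies in $[0,1]^V$, and the flow $\lambda\theta$ certifies that $u^*$ is the ROF solution.

*Accurate pairs have large norm.* Suppose that $\operatorname{err}(u,p)\le\varepsilon_0=10^{-5}$. Since $D(p)\le\mathcal L(u^*,p)$,

$$\sum_l\sum_{e:\,|\theta_e|=1}|p_l(e)-\theta_e\omega_l(e)|=2N\big(\mathrm{TV}(u^*)-\langle Ku^*,p\rangle\big)\le2N\varepsilon_0n.$$

Let $V'$ consist of the vertices with $u_v\ge\frac18$ whose level $i$ satisfies $\theta_{i-1}=\theta_i=\pm1$. The level condition excludes $n/100$ vertices. Since $\|u-u^*\|^2\le4\varepsilon_0n$, the other condition excludes at most $256\varepsilon_0n$. On $V'$ we have $\operatorname{div}(\theta\omega_l)_v=\pm b_l(v)_j$. Hence

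$$\sum\nolimits'_{l,\,v\in V'}|(\operatorname{div}p_l)_v|\ge\tfrac43\lambda n-4\lambda\big(\tfrac1{100}+256\varepsilon_0\big)n-4N\varepsilon_0n\ge\lambda n.$$

By Cauchy–Schwarz and (8),

$$\lambda n\le\|p\|_T\Big(2\sum_{v\in V'}S_{vv}\Big)^{1/2}\le12\,\|p\|_T\|u\|_S. \tag{9}$$

*The iterates grow slowly.* Put $\rho=\|u^1\|_S$. Since $u^1_v=f_v/(1+S_{vv})$, we have $\rho^2\le\min\{n,\operatorname{tr}S^{-1}\}$. The point $p^1$ is the $T$-projection of $2T^{-1}Ku^1$ onto $\mathcal P$, which contains $0$. By (2), $\|p^1\|_T\le2\rho$. Thus $\|z^1\|_M\le3\rho$, and monotonicity of the step lengths gives $\|z^k\|_M\le3k\rho$.

The primal update applies an $S$-nonexpansive map to $u^k-S^{-1}K^\top p^k$, and this map sends $0$ to $u^1$. By (2), the $S$-norm of its argument is at most $\|z^k\|_M$. Consequently,

$$\|u^k\|_S\le3k\rho,\qquad\|p^k\|_T\le\|z^k\|_M+\|u^k\|_S\le6k\rho.$$

These bounds pass to convex combinations, so (9) yields $k^2\ge\lambda/216$. If $S=sI$, the first inequality in (9) gives $\lambda n\le6k\sqrt{n/s}\,\sqrt{2sn}$, hence $k\ge\lambda/9$. ∎

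The second bound has the optimal order. Unpreconditioned PDHG corresponds to single-edge trees with masses $\lambda$ and $S=4\lambda I$, and Proposition 2 bounds its error by $8\lambda/k$. At this accuracy, no preconditioner of the type in [2] improves the worst-case iteration count on $\mathcal D_N$ by more than a constant factor.

## 5 Conclusion

The global speed of forest preconditioning depends on how much flow must pass between trees when edges are nearly saturated. On every weighted planar graph, a fixed family of trees keeps this amount near-linear and yields a polylogarithmic iteration count. The condition number does not detect this quantity. It is bounded on both the cubic grid and the diamond lattice, yet the iteration count is bounded on the first and polynomial on the second.

We have not optimized the exponents in Theorem 9, and we do not claim that its construction is practical. It remains open whether the preconditioner can be built in near-linear time and whether the theorem extends to all graphs excluding a fixed minor. Theorem 11 concerns fixed metrics, so it also leaves open whether adaptive reconditioning [5] can overcome the barrier.
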